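\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tp}{\widetilde p}
\newcommand{\tr}{\widetilde r}
\newcommand{\ta}{\widetilde a}
\newcommand{\wth}{\widehat\theta}
\newcommand{\vone}{\boldsymbol 1}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\square$\medskip}

\begin{document}

\title{Networks of traffic lights, saturation and the longest line}
\author{Claude}
\date{Autonomous unpublished manuscript}
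\maketitle

\begin{abstract}
Cars arrive at random at every light of a stable network of fixed-cycle
traffic lights. Suppose that the lights leading to a given one form a tree,
of any size, and that the parameters avoid an explicit null set. We prove
that the stationary probability of $k$ cars at that light is asymptotic to a
constant times $k^{-3m/2}e^{-\alpha k}$, where $m$ is the number of upstream
lights that saturate during a jam. The longest line up to time $T$ follows a
discrete Gumbel law located at $\alpha^{-1}(\ln T-\frac32m\ln\ln T)+O(1)$.
For networks with several routes we prove a similar law, under a
change-of-measure hypothesis and a moment condition. With four lights and two
routes, every exponent larger than $9/2$ occurs in place of $3m/2$.
\end{abstract}

\section{Introduction}

A road network has $d+1$ traffic lights, numbered $0,\ldots,d$, which share a
cycle of $c$ time slots. Light $i$ is green during $g_i$ prescribed slots of
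each cycle, with $1\le g_i<c$. Three things happen in every slot. First, a car
comes from outside to light $i$ with probability $p_i=1-q_i\in(0,1)$. Next,
each green light releases one car; if it has none, we say that it
\emph{idles}. Finally, a car released by $i$ joins the line at $j$ with
probability $r_{ij}$, and otherwise leaves the network. All draws are
independent.

We observe light $0$. The lights from which it cannot be reached are deleted,
and cars heading for them count as leaving. We assume throughout that every
car eventually leaves, that each light either lets a positive fraction of its
cars leave or sends all of them to the same light, and that the flows per
cycle, defined by $a_j=cp_j+\sum_ia_ir_{ij}$, satisfy $a_j<g_j$.

Let $S_t\in\NN^{d+1}$ be the vector of line lengths after $t$ slots, with
$S_0=0$, and call $S_{t,0}$ the \emph{level}. The Markov chain $Z_n=S_{cn}$ has
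a stationary distribution $\pi$, and $\pi_k$ denotes the mass of level $k$. We
are interested in $\pi_k$ and in the longest line
\[
M_T=\max_{0\le t\le T}S_{t,0}.
\]

The case $d=0$, $c=2\ell$, $g_0=\ell$ is studied by Finch, Latouche, Louchard
and Meini~\cite{fllm}. They represent the line as a Quasi-Birth-and-Death (QBD)
process with finitely many phases, show that $\pi_k$ decays as $(p/q)^{2k}$,
and derive a Gumbel approximation for $M_T$ from the Poisson clumping heuristic
of Aldous~\cite{aldous}. For single queues, laws of this shape go back to
Iglehart~\cite{iglehart}; see also Asmussen and Perry~\cite{ap}. When $d\ge1$,
the phase must record all the other lines and the phase space is infinite. Boon
and van Leeuwaarden~\cite{bvl} treat such networks by an approximate
decomposition.

We say that light $0$ has \emph{type} $(\alpha,\beta)$ if there are constants
$\sigma,\chi>0$ such that
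\begin{gather}
\pi_k\sim\sigma\,k^{-\beta}e^{-\alpha k}\qquad\text{as }k\to\infty,
\label{e:pi}\\
\sup_{k\ge1}\Big|\P[M_T<k]-\exp\big(-\chi\,T\,k^{-\beta}e^{-\alpha k}\big)\Big|
\to0\qquad\text{as }T\to\infty,
\label{e:max}
\end{gather}
and
\begin{equation}
\label{e:mean}
\E M_T=b_T+\frac\gamma\alpha-\frac12+\varphi(b_T)+o(1),\qquad
b_T=\frac{\ln T-\beta\ln\ln T+\ln(\chi\alpha^\beta)}{\alpha}.
\end{equation}
Here $\gamma$ is Euler's constant, and $\varphi$ has period $1$ and mean $0$.
The ratio $\sigma/\chi$ plays the role of the mean clump size in the heuristic.

Our main result concerns \emph{trees}: light $0$ sends its cars out of the
network, and every other light $j$ has a single successor $s(j)$, which its
cars join with probability $r_j\in(0,1]$. An arterial road with any number of
signalised side streets is an example. Put $\psi_j(\theta)=\ln(1-r_j+r_je^\theta)$
and define, starting from the leaves,
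\begin{equation}
\label{e:rec}
\begin{aligned}
\Lambda_i(\theta)&=c\ln(q_i+p_ie^\theta)+\sum_{j:\,s(j)=i}\Delta_j(\psi_j(\theta)),\\
\Delta_i(u)&=\min_{0\le\theta\le u}\{\Lambda_i(\theta)+g_i(u-\theta)\}.
\end{aligned}
\end{equation}
Let $\wth_j$ solve $\Lambda_j'(\wth_j)=g_j$, and let $\alpha$ be the positive
root of $\Lambda_0(\alpha)=g_0\alpha$. Going back towards the leaves, define
\begin{equation}
\label{e:theta}
\theta_0=\alpha,\qquad\theta_j=\min\{\wth_j,\ \psi_j(\theta_{s(j)})\}.
\end{equation}
Light $j\ge1$ is \emph{saturated} if $\wth_j<\psi_j(\theta_{s(j)})$, it is
\emph{free} if the reverse strict inequality holds, and there is a \emph{tie}
in case of equality. Ties occur only on a null set of parameters. We prove in
Theorem~\ref{t:tree} that
\begin{quote}
\emph{in a tree with no tie and with $m$ saturated lights, light $0$ has type
$(\alpha,3m/2)$.}
\end{quote}
Every $m$ from $0$ to $d$ is possible. Both $\alpha$ and $m$ are unaffected by
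the positions of the green slots, so that coordinating the lights can change
only the constants $\sigma$ and $\chi$.

The exponent has a simple meaning. To build a long line at $0$, the lights
upstream must deliver more cars than usual. A saturated light is working at
full capacity: it should not idle, but it is useless to send it more cars than
it can pass. Its line therefore makes an excursion without drift, of duration
proportional to $k$, and this costs a factor $k^{-3/2}$.

If a stream of cars splits and merges again, these excursions may be
correlated. Theorem~\ref{t:main} covers general routing, including loops, under
the hypotheses of Definition~\ref{d:jam}. It expresses $\beta$ through the
harmonic function of a cone. Theorem~\ref{t:two} shows that in a network of
four lights $\beta$ may be any real number larger than $9/2$.

The recursion (\ref{e:rec}) is the calculus of effective bandwidths for intree
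networks, which gives logarithmic asymptotics (Chang~\cite{chang}). Exact
asymptotics are harder. McDonald~\cite{mcd} obtains purely geometric ones, in
any dimension, when the other queues remain stable under a change of measure;
this corresponds to $m=0$. The factor $k^{-3/2}$ due to one critical queue
appears in the ``bridges'' of Foley and McDonald~\cite{fm}, and in the two-node
L\'evy-driven tandems of Lieshout and Mandjes~\cite{lm} and Miyazawa and
Rolski~\cite{mr}. The latter allow intermediate inputs and leave longer tandems
for future work. Dai, Dawson and Zhao~\cite{ddz} study three Brownian nodes by
the kernel method. We know of no earlier result of this precision for networks
in which arbitrarily many queues are critical at once.

We take the change of measure from \cite{mcd,fm}, and we rely on two limit
theorems of Denisov and Wachtel~\cite{dw15,dw19} for random walks in cones. The
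main difficulty is that a saturated light may idle, which disturbs everything
downstream, so that the network is not a killed random walk. We show that each
idle slot is penalised exponentially but displaces the state by at most two
cars, and that idling is confined to the two ends of a jam.

Section~\ref{s:stat} gives the properties of the stationary distribution that
we need. In Section~\ref{s:change} we change the measure and extract a random
walk, which is analysed in Section~\ref{s:walk}. The general theorem is proved
in Section~\ref{s:clump}. It is applied to trees in Section~\ref{s:tree} and to
two routes in Section~\ref{s:two}. We write $|x|=\sum_i|x_i|$, we denote the
unit vectors by $e_i$, and $K$ is a constant which may change from line to line.

\section{Stationary distribution}
\label{s:stat}

We construct the process from a \emph{noise}, which consists of an arrival
indicator and a destination for each light and each slot. The destination is
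drawn whether or not a car is released. For a given noise, one more car in the
initial state adds at most one car to each later state, shortens no line and
prevents no release. The evolution is thus monotone, and non-expansive for
$|\cdot|$. It is also monotone in the noise. The \emph{minimal} noise has no
arrivals, and sends cars out of the network whenever this is possible.

We shall also need networks with \emph{sources}. A source is a light that
releases a car in every green slot, whether it has one or not. The state then
consists of the lines at the ordinary lights, and the flows are computed with
$g_i$ in place of $a_i$ at the sources. Assume that $a_i<g_i$ at the ordinary
lights.

Under the minimal noise, the links in use form a forest and the flows are at
most $a_i$. A light whose input is eventually periodic, with fewer than $g_i$
cars per cycle, settles in finite time in a periodic regime which does not
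depend on its initial line. Working downstream, we see that the minimal noise
leads every state, in finitely many cycles, to one fixed state $x^\circ$.
Without sources, $x^\circ=0$.

\begin{lem}
\label{l:stable}
Let $\tau=\min\{n\ge1:Z_n=x^\circ\}$. There is $\varepsilon>0$ such that
$\E_xe^{\varepsilon\tau}\le Ke^{K|x|}$ for all $x$. In particular,
$\E_x\tau^j\le K_j(1+|x|)^j$ for every $j$.
\end{lem}

\begin{proof}
Let $D^x(n)$ be the row vector of the expected numbers of cars released during
$n$ cycles, starting from $x$, and let $r$ be the routing matrix of the
ordinary lights. Counting cars gives
\begin{equation}
\label{e:balance}
(\E_xZ_n-x)(I-r)^{-1}=na-D^x(n).
\end{equation}
Hence $D^0(n)\le na$. A light which begins a cycle with at least $c$ cars does
not idle during that cycle, and $\P_0[Z_{n,i}\ge c]$ is non-decreasing in $n$.
It follows that $\P_0[Z_{n,i}\ge c]\le a_i/g_i<1$ for all $n$. Changing the
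noise of one cycle changes $Z_n$ by a bounded amount, so $Z_{n,i}$ has variance
$O(n)$ by the Efron--Stein inequality. Chebyshev's inequality now gives
$\E_0Z_{n,i}=O(\sqrt n)$.

By (\ref{e:balance}) and monotonicity, $D^x(n)\ge na-O(\sqrt n)$ uniformly in
$x$, while $D^x_i(n)=ng_i$ if $x_i\ge cn$. Put $V(x)=x(I-r)^{-1}\vone$. For a
fixed large $n$, we obtain $\E_xV(Z_n)\le V(x)-1$ outside a finite set. The
increments are bounded, so $e^{\delta V}$ satisfies a geometric drift condition
for the $n$-step chain if $\delta$ is small. The state $x^\circ$ is accessible
from every state and has a positive holding probability, and the claim follows
(Meyn and Tweedie~\cite[Chapter 15]{mt}).
\end{proof}

We return to the network without sources. The visits of $Z_n$ to $0$ cut time
into independent excursions, of mean duration $c/\pi(0)$ slots. Let $T_k$ be the
first slot at which the level is at least $k$, and define
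\[
h_k=\P_0[T_k\le c\tau],\qquad\lambda_k=\pi(0)h_k/c .
\]
Thus $\lambda_k$ is the rate of the clumps at level $k$. The next lemma is the
usual regenerative argument (Rootz\'en~\cite{rootzen}).

\begin{lem}
\label{l:gumbel}
Assume that $\lambda_k\sim\chi k^{-\beta}e^{-\alpha k}$, with $\chi,\alpha>0$ and
$\beta\ge0$. Then (\ref{e:max}) and (\ref{e:mean}) hold. Moreover, if
$\P[\Gamma\le x]=\exp(-e^{-x})$, the total variation distance between $M_T$ and
$\lfloor b_T+\Gamma/\alpha\rfloor$ tends to $0$, and so do the differences of
their means and of their variances.
\end{lem}

\begin{proof}
With probability tending to $1$, the number of excursions up to $T$ lies
between $(1\pm\delta)T\pi(0)/c$. Hence $\P[M_T<k]$ lies between the two numbers
$(1-h_k)^{(1\pm\delta)T\pi(0)/c}$, up to an error $o(1)$ which is uniform in $k$.
This gives (\ref{e:max}). For bounded $k-b_T$, we have
$T\lambda_k\sim e^{-\alpha(k-b_T)}$, and so
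$\P[M_T<k]-\P[\lfloor b_T+\Gamma/\alpha\rfloor<k]\to0$.

Next, $\P[M_T\ge k]\le Th_k$. By Wald's identity $\E T_k\le1/\lambda_k$, so that
$\P[M_T<k]\le1/(T\lambda_k)$. Therefore $\P[|M_T-b_T|>j]\le Ke^{-\alpha j}$,
which gives the convergence in total variation and of the moments. Finally,
$\varphi(b)$ is $\frac12$ minus the mean fractional part of $b+\Gamma/\alpha$.
\end{proof}

We also need a way of bounding exponential moments. For a set $U$ of lights and
$y\in[1,\infty)^U$, put $w_i^U=1+\sum_{j\in U}r_{ij}(y_j-1)$ and
\[
\Phi_U(y)=\sum_{i\in U}\Big(c\ln(q_i+p_iy_i)+g_i\ln\frac{w_i^U}{y_i}\Big),
\qquad
H_U(y)=\sup_t\E\prod_{i\in U}y_i^{S_{t,i}},
\]
with $H_\emptyset=1$. The function $\Phi_U$ is strictly convex in $\ln y$ and
vanishes at $y=\vone$.

\begin{lem}
\label{l:moment}
Assume that no light outside $U$ sends cars to $U$, and let $I$ be a non-empty
subset of $U$. If $\Phi_U(y)<0$, if $y_i\le w_i^U$ for $i\in U\setminus I$, and if
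$H_{U\setminus\{j\}}(y)<\infty$ for all $j\in I$, then $H_U(y)<\infty$.
\end{lem}

\begin{proof}
Write $Q_t=\prod_{i\in U}y_i^{S_{t,i}}$. Given the arrivals, a release by $i$
multiplies $Q_t$ by $w_i^U/y_i$ on average, and this factor is at least $1$ for
$i\notin I$. Over a slot which begins with all lines of $I$ non-empty, the
conditional mean of $Q_t$ is therefore multiplied by at most
$\prod_{i\in U}(q_i+p_iy_i)\prod_{i\in U\text{ green}}w_i^U/y_i$. Over any other
slot it is multiplied by at most $K$. Decomposing according to the last time
$s\le t$ at which some line of $I$ is empty, we find that
\[
\E Q_t\le K\sum_{s\le t}e^{(t-s)\Phi_U(y)/c}\sum_{j\in I}H_{U\setminus\{j\}}(y),
\]
which is bounded in $t$.
\end{proof}

\section{Change of measure}
\label{s:change}

Take $z\in(1,\infty)^{d+1}$, write $z^x=\prod_iz_i^{x_i}$, and define
\[
w_i=1+\sum_jr_{ij}(z_j-1),\qquad
\tp_i=\frac{p_iz_i}{q_i+p_iz_i},\qquad
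\tr_{ij}=\frac{r_{ij}z_j}{w_i}.
\]
We denote by $\tP$ the law of the noise with parameters $\tp$ and $\tr$. Divide
$\{1,\ldots,d\}$ into a set $\CC$ of saturated lights and a set $\FF$ of free
lights, and put $m=|\CC|$ and $\CC_0=\CC\cup\{0\}$. If the lights of $\CC_0$ are
made into sources, the flows under $\tP$ are the solution of
\begin{equation}
\label{e:flows}
\ta_j=c\tp_j+\sum_{i\in\FF}\ta_i\tr_{ij}+\sum_{i\in\CC_0}g_i\tr_{ij},
\qquad0\le j\le d.
\end{equation}

\begin{defn}
\label{d:jam}
The pair $(z,\CC)$ is a \emph{jam scenario} if
\begin{itemize}
\item[(J1)] $\Phi_{\{0,\ldots,d\}}(z)=0$ and $\ta_0>g_0$;
\item[(J2)] $z_i<w_i$ and $\ta_i=g_i$ for $i\in\CC$, while $z_i=w_i$ and
$\ta_i<g_i$ for $i\in\FF$;
\item[(J3)] $\sum_{x:\,x_0<c}\pi(x)z^xe^{\varepsilon|x|}<\infty$ for some
$\varepsilon>0$.
\end{itemize}
\end{defn}

The first two conditions are algebraic. The third one expresses that it does
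not pay to fill other lines before the level starts to rise. By Fatou's lemma,
it holds if $H_{\{1,\ldots,d\}}(y)<\infty$ for some $y$ with $y_i>z_i$ for all
$i\ge1$. We fix a jam scenario until the end of Section~\ref{s:clump}.

Let $L_{t,i}$ be the number of slots up to $t$ in which light $i$ idles, and let
$L_t=\sum_{i\in\CC_0}L_{t,i}$. Consider the history of the arrivals and of the
moves actually made. In the likelihood ratio of $\P$ to $\tP$, each slot
contributes $\prod_i(q_i+p_iz_i)$, each arrival at $i$ contributes $1/z_i$, each
move from $i$ to $j$ contributes $w_i/z_j$, and each exit from $i$ contributes
$w_i$. Since $z_i=w_i$ on $\FF$, the ratio at time $t$ is
\begin{equation}
\label{e:lr}
\kappa(t)\,z^{S_0-S_t}\prod_{i\in\CC_0}(z_i/w_i)^{L_{t,i}} .
\end{equation}
Here $\kappa(t)$ is deterministic, and by (J1) it has period $c$, with
$\kappa(0)=1$.

The \emph{virtual} network $S^*$ has the same initial state and the same noise as
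$S$, but the lights of $\CC_0$ are sources. Their coordinates are kept as
counters, which may become negative. The virtual evolution is non-expansive. In
one slot and from the same state, the two evolutions differ by at most $2$ for
each idle light of $\CC_0$. Together with monotonicity, this gives
\begin{equation}
\label{e:compare}
|S_t-S_t^*|\le2L_t,\qquad S_{t,i}\le S^*_{t,i}\quad\text{for }i\in\FF.
\end{equation}

Say that a car is \emph{injected} when it comes from outside or is released by
a source, and that its \emph{target} is the first light of $\CC_0$ that it joins
afterwards, if any. Let $J_j$ be the number of cars injected during one cycle
with target $j$, minus $g_j$. Under $\tP$, its mean is $\ta_j-g_j$, and
$(J_j)_{j\in\CC}$ has covariance matrix
\begin{equation}
\label{e:sigma}
\Sigma=\mathrm{diag}(g_j)_{j\in\CC}-c\sum_{i=0}^du_iu_i^{\sf T}
-\sum_{i\in\CC_0}g_iv_iv_i^{\sf T}.
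\end{equation}
In this formula, $(u_i)_j$ is the probability that a given slot brings from
outside to $i$ a car with target $j$, and $(v_i)_j$ is the probability that a car
released by $i$ has target $j$. The outside arrivals at $\CC$ make $\Sigma$
positive definite.

Up to a factor, there is one positive homogeneous function on $(0,\infty)^m$
which vanishes on the boundary and is annihilated by
$\sum\Sigma_{ij}\partial_i\partial_j$. Let $\nu$ be its degree, with $\nu=0$ if
$m=0$, and put
\begin{equation}
\label{e:beta}
\beta=\nu+m/2.
\end{equation}
If $\Sigma$ is diagonal, the function is $x_1\cdots x_m$ and $\beta=3m/2$.

By (J2), Lemma~\ref{l:stable} applies under $\tP$ to the free lines of $S^*$. We
cut the noise at the ends of the cycles at which these lines are in their state
$x^\circ$. This gives an initial block $\omega_0$, followed by independent and
identically distributed blocks $\omega_1,\omega_2,\ldots$. The \emph{size}
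$|\omega|$ of a block is $3(d+1)$ times its number of slots, so that neither
network moves by more than $|\omega|$ during the block. Let
$\xi(\omega)\in\ZZ^m$ and $\zeta(\omega)\in\ZZ$ be the increments over $\omega$ of
the counters of $\CC$ and of light $0$, and put
\[
(W_n,Y_n)=\sum_{s=1}^n(\xi(\omega_s),\zeta(\omega_s)).
\]

\begin{lem}
\label{l:blocks}
Under $\tP$, the size $|\omega_1|$ has an exponential moment, and
$\tE_x|\omega_0|^j\le K_j(1+|x|)^j$. The vector $\xi$ has mean $0$, its covariance
is a positive multiple of $\Sigma$, and $\mu=\tE\zeta>0$. The support of
$(\xi,\zeta)$ contains $\{-1,0,1\}^m\times\{j,j+1\}$ for some $j$.
\end{lem}

\begin{proof}
The first claim is Lemma~\ref{l:stable}. Next, we may draw the route of each car
up to its target at the moment when it is injected; this does not change the
law of $S^*$. The increment of the counters over $n$ cycles then differs from a
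sum of $n$ independent copies of $J$ by at most the number of cars at the free
lights at the beginning and at the end, and this number is tight. Compare the
laws of large numbers and the central limit theorems for these sums and for
$(W,Y)$. If $\bar n$ is the mean number of cycles in a block, we obtain
$\tE(\xi,\zeta)=\bar n\,\tE J$ and $\mathrm{Cov}\,\xi=\bar n\Sigma$.

Finally, take one cycle in which the noise is minimal, except for the outside
arrivals at $\CC_0$. This is a block. Light $j\in\CC_0$ receives in it a fixed
number $a_j^\circ<\ta_j$ of cars from other lights, so its increment may be
anything from $a^\circ_j-g_j$ to $a^\circ_j-g_j+c$. For $j\in\CC$, this range
contains $-1$, $0$ and $1$.
\end{proof}

\section{Random walk in an orthant}
\label{s:walk}

All probabilities in this section are taken under $\tP$. For $u\in\NN^m$, let
$\tau_u$ be the first $n$ such that $u+W_n\notin\NN^m$. We use the following
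results of Denisov and Wachtel~\cite{dw15}, in the form given in
\cite[Theorem 1 and Corollary 2]{dw19}. They hold for every convex cone and
every centred walk with moments of all orders and a non-singular covariance,
provided that the walk can move from its starting point deep into the cone. We
apply them to the open orthant, with starting point $u+\vone$.
\begin{itemize}
\item[(a)] $\tP[\tau_u>n]\sim V(u)\,n^{-\nu/2}$, with $0<V(u)<\infty$.
\item[(b)] Given $\tau_u>n$, the vector $(u+W_n)/\sqrt n$ converges in
distribution to a law with a positive density on the open orthant.
\end{itemize}
Both statements also apply to $-W$, with the same $\nu$. They imply the uniform
bound
\begin{equation}
\label{e:survive}
\tP[\tau_u>n]\le K(1+|u|)^\nu n^{-\nu/2}.
\end{equation}
Indeed, with $N=(1+|u|)^2$, the event $\{\tau_0>N,\ W_N\ge\sqrt N\vone\}$ has
probability at least $N^{-\nu/2}/K$, and so
$\tP[\tau_0>n+N]\ge K^{-1}N^{-\nu/2}\tP[\tau_u>n]$. The same bound holds for a
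single coordinate of $W$ or of $-W$, with $\nu$ replaced by $1$.

Define, for $u,v\in\NN^m$,
\[
G_k(u,v)=\sum_{n\ge0}\tP[\tau_u>n,\ u+W_n=v,\ Y_n=k].
\]

\begin{lem}
\label{l:green}
The function $G_k(u,v)$ is bounded, and
$G_k(u,v)\le K(1+|u|)^\nu(1+|v|)^\nu k^{-\beta}$ for $k\ge1$. For fixed $u$ and
$v$, $k^\beta G_k(u,v)$ has a positive limit as $k\to\infty$.
\end{lem}

\begin{proof}
We begin with the free Green function
$G^\circ_k(v)=\sum_n\tP[W_n=v,Y_n=k]$, for which the estimates below are
classical (Stam~\cite{stam}). By Lemma~\ref{l:blocks}, the walk $(W,Y)$ is
strongly aperiodic and obeys the local limit theorem. For every $A$ and all
$n\ge1$,
\[
\tP[W_n=v,Y_n=k]\le K_A\,n^{-(m+1)/2}
\Big(1+\frac{|v|^2+(k-\mu n)^2}{n}\Big)^{-A}.
\]
To see this, note that one half of the steps must produce half of the deviation;
apply Markov's inequality to that half and the local bound to the other. Since
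$\sum_nn^{-1/2}(1+(k-\mu n)^2/n)^{-1}$ is bounded in $k$, summation gives
\begin{equation}
\label{e:free}
G_k^\circ(v)\le K(1+|v|)^{-m}\quad(k\in\ZZ),\qquad
G^\circ_k(v)\le Kk^{-m/2}\quad(k\ge1).
\end{equation}
Also, $G^\circ_{-k}(v)\le Ke^{-k/K}$ for $k\ge1$, by Chernoff's bound. Let
$\phi_t$ be the density at time $t$ of the Brownian motion $B$ with the same
covariance as $W$. If $v_k/\sqrt k\to v$, the local limit theorem and a Riemann
sum in $n$ give $k^{m/2}G_k^\circ(v_k)\to\mu^{-1}\phi_{1/\mu}(v)$.

If $m=0$, the proof is complete. Otherwise, suppose that $u_k/\sqrt k\to u$ and
$v_k/\sqrt k\to v$, with $u$ and $v$ in the open orthant. With
$\tau'=\tau_{u_k}$, we have
\[
G_k(u_k,v_k)=G_k^\circ(v_k-u_k)-\tE\,G^\circ_{k-Y_{\tau'}}(v_k-u_k-W_{\tau'}).
\]
The last argument has norm at least $\sqrt k/K$, so the integrand is
$O(k^{-m/2})$ by (\ref{e:free}). By Donsker's theorem and the law of large
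numbers, $(\tau'/k,\ W_{\tau'}/\sqrt k,\ Y_{\tau'}/k)$ converges in distribution
to $(\tau^*,B_{\tau^*},\mu\tau^*)$, where $\tau^*$ is the exit time of $u+B$ and
has no atoms. Therefore
\begin{equation}
\label{e:bulk}
k^{m/2}G_k(u_k,v_k)\to\mu^{-1}\Big(\phi_{1/\mu}(v-u)
-\E\big[\phi_{1/\mu-\tau^*}(v-u-B_{\tau^*});\ \tau^*<1/\mu\big]\Big).
\end{equation}
The expression in brackets is the transition density of Brownian motion killed
on leaving the orthant, and it is positive.

Now take $u,v\in\NN^m$ and $N=\lfloor k/3\mu\rfloor$. The paths with fewer than
$2N$ steps contribute $O(e^{-k/K})$ to $G_k(u,v)$. From the others we remove the
first $N$ and the last $N$ steps, and we obtain
\[
G_k(u,v)=\tE\big[G_{k-Y_N-Y'_N}(u+W_N,\,v-W'_N);\ \tau_u>N,\ \tau_v'>N\big]
+O(e^{-k/K}),
\]
where $(W',Y')$ is an independent copy of the walk and $\tau'_v$ is the exit time
of $v-W'$. For every $\delta>0$, the index $k-Y_N-Y_N'$ is within $\delta k$ of
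$k/3$, except with an exponentially small probability. The upper bound follows
from (\ref{e:survive}) and (\ref{e:free}). The limit follows from (a), (b),
(\ref{e:bulk}) and bounded convergence.
\end{proof}

Let $\MM$ be the measure which gives mass $\prod_s\tP(\omega_s)$ to each finite
sequence of blocks $(\omega_1,\ldots,\omega_n)$, $n\ge0$. For an integer $R\ge0$,
let $\EE_k(R)$ be the set of sequences such that
\[
W_s\ge-R\vone\quad(s\le n),\qquad|W_n|\le R,\qquad|Y_n-k|\le R.
\]
By Lemma~\ref{l:green}, where we use the boundedness of $G$ if $R>k/2$,
\begin{equation}
\label{e:apriori}
\MM(\EE_k(R))\le K(1+R)^Kk^{-\beta}\qquad\text{for all $R$ and all $k\ge1$}.
\end{equation}
We call a sequence of $\EE_k(R)$ \emph{$N$-regular} if $n\ge4N$ and
\begin{equation}
\label{e:regular}
\min\{W_{s,1},\ldots,W_{s,m},\ Y_s,\ k-Y_s\}>|\omega_{s+1}|+R+c
\qquad\text{for }N\le s<n-N.
\end{equation}
In the next two lemmas, the constants may depend on $R$.

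\begin{lem}
\label{l:regular}
For fixed $R$,
\[
\lim_{N\to\infty}\limsup_{k\to\infty}k^\beta\,
\MM(\text{sequences of $\EE_k(R)$ which are not $N$-regular})=0.
\]
\end{lem}

\begin{proof}
At an exponentially small cost in mass, we discard the sequences with
$|n-k/\mu|>0.1k/\mu$. We also discard those in which, for some $s\le0.76k/\mu$,
the first $s$ or the last $s$ values of $\zeta$ add up to more than $0.8k$.

Call an index $s$ \emph{bad} if $Y_s<s^{1/10}$, if $W_{s,j}<s^{1/10}$ for some
$j$, or if $\max(|\omega_s|,|\omega_{s+1}|)>s^{1/20}$. Let $N\le s\le0.6k/\mu$
and $s'=\lceil5s/4\rceil$. After step $s'$, the walk $Y$ must still rise by at
least $0.2k-R$. By Lemma~\ref{l:green}, the remaining sequences for which $s$ is
bad have mass at most
\begin{equation}
\label{e:bad}
Kk^{-\beta}\,\tE\big[(1+|W_{s'}|)^\nu;\ s\text{ is bad},\ \tau_{R\vone}>s'\big].
\end{equation}
Choose $\delta>0$ with $\nu\delta\le1/10$. The three events $Y_s<s^{1/10}$,
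$\max(|\omega_s|,|\omega_{s+1}|)>s^{1/20}$ and $|W_{s'}|>s^{1/2+\delta}$ have
probabilities which decrease faster than any power of $s$. By the
Cauchy--Schwarz inequality, so do their contributions to the expectation.

It remains to bound $\tP[W_{s,j}<s^{1/10},\ \tau_{R\vone}>s']$. Put
$h=s^{1/10}+R$, and cut $[0,s']$ at $\lfloor s/3\rfloor$, $\lfloor2s/3\rfloor$
and $s$. On the first interval $W$ stays above $-R\vone$, which has probability
at most $Ks^{-\nu/2}$. On the third interval, read backwards from $s$, and on the
fourth, the $j$th coordinate never falls more than $h$ below $W_{s,j}$. Each of
these two events has probability at most $Khs^{-1/2}$, by the one-dimensional
case of (\ref{e:survive}). Given these three pieces, the increment of the $j$th
coordinate over the second interval must lie in an interval of length $h$, which
has probability at most $Khs^{-1/2}$. The expectation in (\ref{e:bad}) is thus at
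most
\[
Ks^{\nu/2+\nu\delta}\,s^{-\nu/2}\,(hs^{-1/2})^3\le Ks^{-11/10},
\]
and the sum of (\ref{e:bad}) over $s\ge N$ is at most $KN^{-1/10}k^{-\beta}$.

The measure $\MM$ is invariant under reversal of the sequences, and a reversed
sequence belongs to $\EE_k(2R)$ for the walk with steps $(-\xi,\zeta)$. The same
bound therefore holds for the bad indices of the reversed sequence. Every
$s\le n$ satisfies $s\le0.6k/\mu$ or $n-s\le0.6k/\mu$. For large $N$ and $k$, a
remaining sequence with no bad index in $[N,0.6k/\mu]$, in either direction,
satisfies (\ref{e:regular}).
\end{proof}

For a sequence of $\EE_k(R)$ with $n\ge4N$, we call \emph{$N$-ends} the data
consisting of its first $2N$ blocks, its last $2N$ blocks and $(W_n,Y_n-k)$.

\begin{lem}
\label{l:ends}
Fix $R$, and let $F_k$ be uniformly bounded functions on $\EE_k(R)$. Assume that,
for every large $N$, $F_k$ agrees on the $N$-regular sequences with a function
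$\Psi_{k,N}$ of the $N$-ends. Assume also that the $\Psi_{k,N}$ are bounded
uniformly in $k$ and $N$, and converge pointwise as $k\to\infty$. Then
$k^\beta\int_{\EE_k(R)}F_k\,d\MM$ has a finite limit.
\end{lem}

\begin{proof}
Fix $N$, and fix ends whose blocks have total size $D$. The mass of the
sequences with these ends is either $0$, or the probability of the $4N$ blocks
times $G_{k+j}(u,v)$. Here $j$, $u$ and $v$ do not depend on $k$ and are
$O(1+D)$. By Lemma~\ref{l:green}, $k^\beta$ times this mass converges, and it is
at most
\begin{equation}
\label{e:dominate}
K(1+D)^K\times(\text{probability of the $4N$ blocks}),
\end{equation}
which is summable over the ends. Hence $k^\beta\int\Psi_{k,N}\,d\MM$ converges.
By Lemma~\ref{l:regular}, the upper limit of its distance to
$k^\beta\int F_k\,d\MM$ tends to $0$ as $N\to\infty$.
\end{proof}

\section{Clump rate}
\label{s:clump}

\begin{thm}
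\label{t:main}
If $(z,\CC)$ is a jam scenario, then light $0$ has type $(\ln z_0,\beta)$, with
$\beta$ given by (\ref{e:beta}). All the conclusions of Lemma~\ref{l:gumbel} hold.
\end{thm}

\begin{proof}
By Lemma~\ref{l:gumbel}, it suffices to show that $k^\beta z_0^kh_k$ and
$k^\beta z_0^k\pi_k$ have finite positive limits.

\smallskip\noindent\emph{The last climb.}
Let $A_k$ be the event that $T_k<\infty$ and that $Z_{n,0}\ge c$ whenever
$cn<T_k$. We decompose an excursion at the last cycle before $T_k$ which begins
below level $c$. For large $k$, this gives
\[
h_k=\sum_xf_k(x)\,\P_x[A_k].
\]
Here $f_k(x)$ is the expected number of $n<\tau$ such that
$Z_{n-1,0}<c\le Z_{n,0}$, $Z_n=x$ and $cn<T_k$. As $k\to\infty$, it increases to
\[
f(x)=\pi(0)^{-1}\sum_{x':\,x'_0<c}\pi(x')\,\P_{x'}[Z_1=x],\qquad x_0\ge c.
\]
The jumps are bounded, so (J3) implies that $\sum_xf(x)z^x(1+|x|)^j<\infty$ for
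all $j$.

On $A_k$, light $0$ does not idle before $T_k$. By (\ref{e:lr}),
$\P_x[A_k]=z^xz_0^{-k}U_k(x)$, where
\[
U_k(x)=\tE_x[F;A_k],\qquad
F=\kappa(T_k)\,z^{ke_0-S_{T_k}}\prod_{i\in\CC}(z_i/w_i)^{L_{T_k,i}}.
\]
Put $l=|S_{T_k}-ke_0|+2L_{T_k}$. Since $S_{T_k}\ge ke_0$, all $z_i$ exceed $1$
and $z_i<w_i$ on $\CC$, there is $\delta>0$ such that $F\le Ke^{-\delta l}$.

\smallskip\noindent\emph{A uniform bound.}
If $T_k$ falls in the block $\omega_0$, then $|x|+|\omega_0|\ge k$. By
Lemma~\ref{l:blocks}, this case contributes at most $K(1+|x|)^Kk^{-\beta-1}$ to
$U_k(x)$. Otherwise $T_k$ falls in a block $\omega'=\omega_{n+1}$ with $n\ge0$,
and the contribution is
\begin{equation}
\label{e:sum}
\sum_{\omega_0,\,\omega',\,l}\tP_x(\omega_0)\,\tP(\omega')\int F_k\,d\MM .
\end{equation}
In this formula, $F_k(\omega_1,\ldots,\omega_n)$ is the value of $F$ for the noise
$\omega_0\omega_1\cdots\omega_n\omega'$ if $A_k$ occurs, with $T_k$ in the last
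block and with the given value of $l$. It is $0$ otherwise.

Let $X_s$ be the vector of the true lines of $\CC_0$ at the end $t$ of the block
$\omega_s$. By (\ref{e:compare}),
\begin{equation}
\label{e:close}
|X_s-(W_s,Y_s)|\le|x|+|\omega_0|+2L_t.
\end{equation}
Put $R=|x|+|\omega_0|+|\omega'|+l$. The true lines are non-negative, and if
$F_k\ne0$ then $X_n$ is within $|\omega'|+|S_{T_k}-ke_0|$ of $ke_0$. Hence $F_k$
vanishes outside $\EE_k(R)$. By (\ref{e:apriori}),
\[
k^\beta\int F_k\,d\MM\le Ke^{-\delta l}(1+|x|+|\omega_0|+|\omega'|+l)^K.
\]
This is summable in (\ref{e:sum}), and it gives
$k^\beta U_k(x)\le K(1+|x|)^K$. By dominated convergence, $k^\beta z_0^kh_k$
converges if $k^\beta\int F_k\,d\MM$ does for fixed $x$, $\omega_0$, $\omega'$ and
$l$.

\smallskip\noindent\emph{Convergence.}
We verify the hypothesis of Lemma~\ref{l:ends}. Let $N$ be at least the number of
cycles in which the minimal noise brings the free lines of the virtual network
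from $0$ to $x^\circ$. Define $\Psi_{k,N}$ as follows. Run the true network from
$x$ through $\omega_0,\ldots,\omega_{2N}$. Add to the lines of $\CC_0$ the
increment of $(W,Y)$ between the steps $2N$ and $n-2N$, which is determined by
$k$ and the $N$-ends. Continue with the last $2N$ blocks and $\omega'$, and
evaluate $F_k$ on this shortened history, giving it the value $0$ if the addition
makes a line negative. This function is uniformly bounded. For given ends, it
does not depend on $k$ when $k$ is large, because the first part of the history
is then far below level $k$ and the second part is far above level $c$.

Take an $N$-regular sequence. Suppose that, by the end of $\omega_N$, the level
has reached $k$, or a cycle has begun below level $c$, or $2L_t>l$. Then $F_k$ and
$\Psi_{k,N}$ are both $0$. In the opposite case, the right-hand side of
(\ref{e:close}) is at most $R$ for $s=N$. By (\ref{e:regular}) and induction on
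$s$, no light of $\CC_0$ idles during $\omega_{N+1},\ldots,\omega_{n-N}$, and the
level stays in $[c,k)$.

During these blocks, the true free lines are thus fed exactly as the virtual
ones. At the end of $\omega_s$, for $2N\le s\le n-N$, they are at most $x^\circ$
by (\ref{e:compare}), and at least $x^\circ$ by comparison with the minimal noise.
So the true and the virtual networks have the same increments during
$\omega_{2N+1},\ldots,\omega_{n-2N}$, and $F_k=\Psi_{k,N}$.

\smallskip\noindent\emph{The stationary probabilities.}
The decomposition at the last cycle which begins below level $c$ also gives, for
large $k$,
\[
\pi_k=\pi(0)\sum_xf(x)\sum_{n\ge0}
\P_x[Z_{n,0}=k,\ Z_{s,0}\ge c\text{ for all }s\le n].
\]
We repeat the argument, replacing $T_k$ by each of the times $cn$ which appear
here, and dropping the requirement that level $k$ has not been reached earlier.
A block $\omega$ contains at most $|\omega|$ such times. The bounds therefore
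acquire a factor $|\omega_0|$ or $|\omega'|$, which is harmless, and
$k^\beta z_0^k\pi_k$ converges.

\smallskip\noindent\emph{Positivity.}
By Lemma~\ref{l:green}, $\MM(\EE_k(0))=G_k(0,0)\ge k^{-\beta}/K$ for large $k$. By
Lemma~\ref{l:regular} and (\ref{e:dominate}), there are $N$ and $D$ such that half
of this mass is carried by $N$-regular sequences whose end blocks have total size
at most $D$. Along such a sequence, no virtual counter ever falls more than $D$
below its initial value. The expected number of visits of $(W,Y)$ to $(0,k)$,
given that there is one, is $G_0^\circ(0)<\infty$. Hence the $\tP$-probability that
the blocks begin with such a sequence is at least $k^{-\beta}/K$.

Let $x^*$ be a state whose free lines are $x^\circ$ and whose other lines are at
least $D+c$. The network reaches such a state from $0$, without returning to $0$,
if for long enough each light of $\CC_0$ has an outside arrival in every slot and
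the noise is otherwise minimal. From $x^*$, a sequence as above leads the true
network to $x^*+ke_0$, with no idling in $\CC_0$ and no visit to $0$. The
likelihood ratio (\ref{e:lr}) on reaching that state is $z_0^{-k}$. An excursion
therefore visits $x^*+ke_0$ with $\P$-probability at least
$k^{-\beta}z_0^{-k}/K$, and both limits are positive.
\end{proof}

\section{Trees}
\label{s:tree}

We first record the properties of the functions in (\ref{e:rec}). By induction
from the leaves, $\Lambda_i$ is increasing, strictly convex and continuously
differentiable on $[0,\infty)$, with
\[
\Lambda_i(0)=0,\qquad\Lambda_i'(0)=a_i<g_i,\qquad\Lambda_i'(\infty)\ge c>g_i,
\qquad\Delta_i'=\min(\Lambda_i',g_i).
\]
So $\wth_i$, $\alpha$ and the $\theta_j$ of (\ref{e:theta}) are well defined and
positive.

\begin{thm}
\label{t:tree}
In a tree with no tie and with $m$ saturated lights, light $0$ has type
$(\alpha,3m/2)$, and all the conclusions of Lemma~\ref{l:gumbel} hold. For any
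given tree, timings and routing probabilities, the vectors $(p_0,\ldots,p_d)$ for
which there is a tie form a set of Lebesgue measure zero.
\end{thm}

\begin{proof}
Put $z_i=e^{\theta_i}$, and let $\CC$ be the set of saturated lights. Then $w_0=1$
and, for $j\ge1$,
\[
\ln w_j=\psi_j(\theta_{s(j)}),\qquad\tr_{j,s(j)}=\psi_j'(\theta_{s(j)}).
\]
A saturated light has $z_j<w_j$ and $\Lambda_j'(\theta_j)=g_j$. A free light has
$z_j=w_j$ and $\Lambda_j'(\theta_j)<g_j$. In both cases,
\[
\Delta_j(\ln w_j)=\Lambda_j(\theta_j)+g_j\ln(w_j/z_j),\qquad
\Delta_j'(\ln w_j)=\Lambda_j'(\theta_j).
\]
The second identity and (\ref{e:rec}) show that the numbers
$\Lambda_i'(\theta_i)$ solve (\ref{e:flows}), and (J2) follows. Let $\TT_i$
consist of $i$ and all the lights upstream of it. The first identity gives, by
induction,
\[
\Phi_{\TT_i}(z)=\Lambda_i(\theta_i)-g_i\theta_i.
\]
For $i=0$ this is $0$, and $\ta_0=\Lambda_0'(\alpha)>g_0$ by strict convexity.
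This proves (J1).

For $i\ge1$, we have $\Phi_{\TT_i}(z)<0$ because $0<\theta_i\le\wth_i$. Starting
from light $0$ and moving upstream, choose $y_i>z_i$ such that
$y_j\le1-r_j+r_jy_{s(j)}$ for $j\ge1$. We may take $y$ so close to $z$ that
$\Phi_{\TT_i}(y)<0$ for all $i\ge1$. The set $\TT_i\setminus\{i\}$ is a union of
subtrees which evolve independently. Lemma~\ref{l:moment}, with $U=\TT_i$ and
$I=\{i\}$, therefore shows by induction from the leaves that
$H_{\TT_i}(y)<\infty$. By independence again, $H_{\{1,\ldots,d\}}(y)<\infty$, and
(J3) holds.

In a tree, an injected car has only one possible target. Each of the vectors
$u_i$ and $v_i$ in (\ref{e:sigma}) has at most one non-zero entry, so $\Sigma$ is
diagonal. Theorem~\ref{t:main} applies with $\beta=3m/2$.

Finally, suppose that there is a tie. Choose one, at $j$, with no other tie on
the route from $j$ to $0$. Let $i$ be the first light after $j$ on this route
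which is saturated or equal to $0$. Then $\wth_j$ is the image of $\wth_i$, or of
$\alpha$ if $i=0$, under a composition of the increasing functions $\psi$. Both
$\Lambda_i(\theta)$ and $\Lambda_i'(\theta)$ increase strictly with $p_i$ when
$\theta>0$. So this image decreases strictly with $p_i$, whereas $\wth_j$ does not
depend on $p_i$. For each pair $(i,j)$, and given the other parameters, at most
one value of $p_i$ is excluded.
\end{proof}

\begin{rem}\em
Every set of saturated lights occurs on a single road with $s(j)=j-1$, $c=2\ell$,
$g_i=\ell$ and $r_j<1$. Choose any $\theta_0>0$. Take
$0<\theta_j<\psi_j(\theta_{j-1})$ if $j$ is to be saturated, and
$\theta_j=\psi_j(\theta_{j-1})$ otherwise. The term due to light $j+1$ in
$\Lambda_j'$ is less than $\ell$. We may therefore choose $p_d,\ldots,p_1$ in turn
so that $\Lambda_j'(\theta_j)=\ell$ in the first case and
$\Lambda_j'(\theta_j)<\ell$ in the second. Since
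$\Delta_1(\psi_1(\theta_0))<\ell\theta_0$, we may then choose $p_0$ so that
$\Lambda_0(\theta_0)=\ell\theta_0$. The network is stable by strict convexity, and
the set of saturated lights is unchanged by small perturbations. For $d=0$, we
recover the decay rate $e^{-\alpha}=(p_0/q_0)^2$ of \cite{fllm}.
\end{rem}

\begin{rem}\em
Consider a network without loops in which at most one route joins any two
lights, and keep all its lights. Theorem~\ref{t:tree} applies to each of them for
almost every $p$. The rate $\alpha$ of a light decreases strictly with its own
$p_i$, and of any two lights, at least one is not upstream of the other. The rates
are therefore distinct for almost every $p$. With probability tending to $1$, the
longest line anywhere in the network up to time $T$ is then found at the light with
the smallest rate, and it obeys (\ref{e:max}).
\end{rem}

\section{Two routes}
\label{s:two}

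We now take four lights. Cars released by $3$ go to $1$ or to $2$, each with
probability $r<1/2$, and cars released by $1$ or $2$ go to $0$ with probability
$1/2$. All other cars leave. Let $c=4$, $g_0=g_3=2$ and $g_1=g_2=1$, the positions
of the green slots being arbitrary.

\begin{thm}
\label{t:two}
For every real $\beta>9/2$, there are values of $r$ and $p_0,\ldots,p_3$ for which
this network is stable and light $0$ has type $(\alpha,\beta)$ for some $\alpha>0$.
\end{thm}

\begin{proof}
We construct a scenario with $\CC=\{1,2,3\}$. Fix $t\in(0,\frac12)$ and prescribe
\[
\tp_3=\tfrac12,\qquad\tr_{31}=\tr_{32}=t,\qquad\tp_1=\tp_2=\tfrac14(1-2t),
\]
so that $\ta_i=g_i$ for $i=1,2,3$. For any $z_1=z_2>1$ and $z_3>1$, these values
determine $p_1=p_2$, $r$ and $p_3$. They are smaller than $\tp_1$, $t$ and $\tp_3$,
and so $a_i<g_i$ for $i=1,2,3$.

We have $q_1+p_1z_1\le1/(1-\tp_1)$ and $w_3\le1/(1-2t)$, whatever the value of
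$z_1$. We may thus take $z_1$ so large that
\begin{equation}
\label{e:large}
4\ln(q_1+p_1z_1)+2\ln(1+r(z_1-1))-\ln z_1<0.
\end{equation}
Next we take $1<z_3<1+r(z_1-1)$, which implies that $z_3<w_3$.

As functions of $\ln y$, both $\Phi_{\{3\}}$ and $\Phi_{\{1,2,3\}}$ have gradient
$0$ at $z$, because $\ta_i=g_i$. By strict convexity, they are negative at $z$. So
are $\Phi_{\{1,3\}}$ and $\Phi_{\{2,3\}}$, which are equal to $\Phi_{\{3\}}(z)$
plus the left-hand side of (\ref{e:large}). All these strict inequalities persist
for some $y>z$. We apply Lemma~\ref{l:moment} successively with
\[
(U,I)=(\{3\},\{3\}),\quad(\{1,3\},\{1\}),\quad(\{2,3\},\{2\}),\quad
(\{1,2,3\},\{1,2\}),
\]
and find that $H_{\{1,2,3\}}(y)<\infty$.

It remains to choose $z_0$ and $p_0$. We have $w_1=w_2=(1+z_0)/2$, which exceeds
$z_1$ for large $z_0$, so that (J2) holds. The equation in (J1) reads
\[
4\ln(q_0+p_0z_0)=-\Phi_{\{1,2,3\}}(z)+2\ln\frac{2z_0}{1+z_0}.
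\]
The right-hand side has a finite positive limit as $z_0\to\infty$. For large
$z_0$, there is therefore a solution $p_0\in(0,\frac14)$, and then
$a_0=4p_0+a_1<2$. The network is stable and (J3) holds. Finally,
$\Phi_{\{0,1,2,3\}}$ is strictly convex in $\ln y$, it vanishes at $\vone$ and at
$z$, and its partial derivatives at $z$ are $\ta_i-g_i$. Three of them are $0$,
and so $\ta_0>g_0$.

By (\ref{e:sigma}), $\Sigma_{13}=\Sigma_{23}=0$, $\Sigma_{12}=-2t^2$ and
$\Sigma_{11}=\Sigma_{22}=\frac34+t-3t^2$. The first two coordinates have
correlation $-\varrho$, with
\[
\varrho=\frac{8t^2}{3+4t-12t^2}.
\]
A linear map which reduces $\Sigma$ to the identity turns the orthant into the
product of a half-line and a wedge of angle $\arccos\varrho$. Hence
$\nu=1+\pi/\arccos\varrho$, and Theorem~\ref{t:main} gives
\[
\beta=\frac52+\frac{\pi}{\arccos\varrho}.
\]
As $t$ ranges over $(0,\frac12)$, $\varrho$ takes every value in $(0,1)$, and
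$\beta$ takes every value larger than $9/2$.
\end{proof}

\begin{rem}\em
Three questions are not settled here. We have no closed form for the constants
$\sigma$ and $\chi$. We do not treat ties, where the line at a light has no drift
but its idling is not penalised. And when there are several routes, we do not
treat the networks in which (J3) fails, for which we expect a jam to develop in
several stages.
\end{rem}

\end{document}
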